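\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\one}{\mathbf{1}}

\title{Marginal Contribution Feature Importance Without Minimalism -\\ a Classification of the Invariant Scores}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A scientist who ranks the factors of a disease does not want the score of one factor to depend on how the others were recorded. Catav et al.\ proposed the Marginal Contribution Feature Importance (MCI) for this setting and proved that it is the smallest score obeying two lower-bound axioms. Their theorem does not say which other scores are robust, or why a maximum should appear if one does not ask for these lower bounds. We answer both questions. We prove that a monotone, continuous, quasiconvex score is unaffected by duplicating other features and by splitting them into shares if and only if it is a function of three numbers: the bivariate score, the ablation score and MCI. If it also scales with the evaluation function, it is a maximum of nonnegative combinations of the three. The uniqueness of MCI then follows with no minimalism axiom. A normalized score of this kind that reaches MCI on a single problem, where MCI exceeds the other two numbers, equals MCI on every problem. The classification is stable under approximate invariance, and none of its axioms can be dropped.
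\end{abstract}

\section{Introduction}

Feature importance scores are often used to learn about a phenomenon, with the predictive model serving only as an instrument. Catav, Fu, Ernst, Sankararaman and Gilad-Bachrach~\cite{catav} called this the \emph{natural} scenario. They observed that the Shapley value suits it poorly, because copies of one feature change the scores of the rest. In its place they proposed MCI, the largest gain that a feature brings to any set of features. Their main theorem identifies MCI by three axioms. Two of them, marginal contribution and elimination, together force the score to be at least every such gain. The third, minimalism, selects the smallest score that satisfies the first two.

This justification has two limitations. Minimalism compares a score with all competing scores, so it is not a statement about how the score responds to data. Also, the robustness that motivates MCI is derived afterwards and plays no part in the characterization. A feature in a problem with $n$ features has $2^{n-1}$ marginal contributions, and one might expect many robust ways to aggregate them. To our knowledge, later work has not determined what these ways are.

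We start from robustness and show that only three numbers can matter: the contribution to the empty set, the contribution to the set of all other features, and the largest contribution. Our results are as follows.
\begin{enumerate}
\item We classify all monotone, continuous, quasiconvex scores that are invariant under duplication and splitting of other features (Theorem~\ref{thm:main}). None of the three axioms of~\cite{catav} is assumed.
\item We prove that MCI is unique without minimalism, using the other two axioms of~\cite{catav} on just one problem. We determine exactly which problems can serve for this purpose (Theorem~\ref{thm:unique}).
\item We identify what the earlier axioms, and consistency between local and global scores, mean within the class (Theorem~\ref{thm:props}).
\item We show that each score in the class needs either three evaluations or exponentially many (Theorem~\ref{thm:query}), and that the classification is stable (Theorem~\ref{thm:stable}).
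\end{enumerate}

\section{Data Collection Scenarios}\label{sec:scenarios}

Three situations motivate the axioms. For concreteness, let the value of a set of features be its mutual information with the label.

\paragraph{Duplication \textnormal{(the replicate scenario):}} A quantity $g$ is recorded in two columns. Either column reveals $g$, and the second adds nothing to the first. This is redundancy in its purest form, and it is the running example of~\cite{catav}.

\paragraph{Splitting \textnormal{(the offset scenario):}} A quantity $g$ with values in $\mathbb{Z}_q$ is recorded as an independent uniform offset $g_1$ and a reading $g_2=g+g_1$. Each column alone is noise, and the two together reveal $g$. For $q=2$ this is the XOR example of synergy.

\paragraph{Pooling \textnormal{(the two-cohort scenario):}} Two cohorts are merged in proportions $t$ and $1-t$, and the cohort of each patient remains known. The information in a set of features, given the cohort, is then the weighted average of its values in the two cohorts.

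\medskip
In the first two situations nothing has changed about a feature $f\ne g$, so its score should stay the same. In the third, $f$ should not become more important than it is in both of the cohorts.

\section{Definitions and Notations}\label{sec:defs}

Let $F$ be a finite set of at least two features.\footnote{Our axioms do not connect one-feature problems to any others, so we leave them out, also as results of an elimination. They can be represented by adding a dummy feature.} As in~\cite{catav}, an \emph{evaluation function} is a map $\nu:2^F\to\R_+=[0,\infty)$ with $\nu(\emptyset)=0$ and $\nu(S)\le\nu(T)$ for $S\subseteq T$. We write $\Delta(f,S,\nu)=\nu(S\cup\{f\})-\nu(S)$. A \emph{score} $I$ assigns a real number $I_\nu(f)$ to every $F$, $\nu$ and $f\in F$, in a way that does not depend on the names of the features. The \emph{bivariate} score, the \emph{ablation} score and \emph{MCI} are
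\[
B_\nu(f)=\nu(\{f\}),\qquad A_\nu(f)=\nu(F)-\nu(F\setminus\{f\}),\qquad M_\nu(f)=\max_{S\subseteq F\setminus\{f\}}\Delta(f,S,\nu).
\]
The triple of these values lies in the cone
\[
D=\{(b,a,m)\in\R_+^3:\ b\le m,\ a\le m\}.
\]
A function $\varphi$ on a convex set is \emph{quasiconvex} if $\varphi(tx+(1-t)y)\le\max\{\varphi(x),\varphi(y)\}$ for $t\in[0,1]$. Vectors are compared coordinatewise, and $[n]=\{1,\dots,n\}$.

The axioms of~\cite{catav} are the following. \emph{Marginal contribution} requires $I\ge A$. \emph{Elimination} requires that restricting $\nu$ to a subset of $F$ containing $f$ never raises the score of $f$. \emph{Minimalism} requires $I$ to be at most every score with these two properties. Their theorem states that $M$ is the only solution. In game theory $M$ is Milnor's upper bound on reasonable payoffs~\cite{milnor}, which G\'erard-Varet and Zamir studied axiomatically~\cite{gvz}.

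Two later papers address these axioms directly. Janssen, Guan and Robeva~\cite{umfi} combine elimination with axioms on redundant information and causal relations. They construct a score that satisfies them under distributional assumptions, and they do not claim uniqueness. Harel, Obolski and Gilad-Bachrach~\cite{harel} show that MCI is incompatible with obtaining global scores by averaging local ones. Other nonlinear scores have been proposed recently, including the smallest marginal contribution~\cite{minshap} and scores based on additive approximation~\cite{li}.

Much more is known about \emph{linear} scores. Dubey, Neyman and Weber classified the semivalues~\cite{dnw}, and Han et al.\ studied the total payoff that they give to the replicas of a player~\cite{han}. Axioms about composing games or merging players go back to work on the Banzhaf value by Owen~\cite{owen} and Lehrer~\cite{lehrer}. The scores $B$ and $A$ already occur in Owen's analysis. Besner~\cite{besner} characterized the Shapley value using the invariance of a third player's payoff under certain mergers. We use axioms of a similar type, and we assume neither linearity nor efficiency.

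\section{Invariant Feature Importance}

This section states the axioms and the results. The proofs are in Appendices~\ref{app:proofs} and~\ref{app:comp}.

\subsection{The Axioms}

We first formalize the two ways of recording a feature twice.

\begin{definition}
Let $g\in F$, and let $F'$ be obtained from $F$ by replacing $g$ with two new features $g_1,g_2$. For $S\subseteq F\setminus\{g\}$ put $\nu'(S)=\nu(S)$ and $\nu'(S\cup\{g_1,g_2\})=\nu(S\cup\{g\})$. \emph{Duplicating} $g$ completes this definition by $\nu'(S\cup\{g_i\})=\nu(S\cup\{g\})$ for $i=1,2$. \emph{Splitting} $g$ completes it by $\nu'(S\cup\{g_i\})=\nu(S)$ for $i=1,2$.
\end{definition}

\begin{definition}\label{def:axioms}
A score $I$ is \emph{admissible} if the following hold for all evaluation functions $\nu,\omega$ on a common set $F$ and all $f\in F$.
\begin{enumerate}
\item \textbf{Contribution monotonicity}: If $\Delta(f,S,\nu)\le\Delta(f,S,\omega)$ for all $S$, then $I_\nu(f)\le I_\omega(f)$.
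\item \textbf{Pooling}: $I_{t\nu+(1-t)\omega}(f)\le\max\{I_\nu(f),I_\omega(f)\}$ for $t\in[0,1]$.
\item \textbf{Continuity}: For fixed $F$ and $f$, the map $\nu\mapsto I_\nu(f)$ is continuous.
\item \textbf{Duplication}: Duplicating a feature $g\ne f$ does not change the score of $f$.
\item \textbf{Splitting}: Splitting a feature $g\ne f$ does not change the score of $f$.
\end{enumerate}
A score has the \emph{scaling} property if $I_{\lambda\nu}(f)=\lambda I_\nu(f)$ for all $\lambda>0$.
\end{definition}

Axiom~1 is Young's strong monotonicity~\cite{young}. Axiom~2 follows from sub-additivity and scaling, two properties of MCI proved in~\cite{catav}. The first three axioms are mild. The Shapley value satisfies them, as does any other weighted average of marginal contributions with fixed weights. Axioms~4 and~5 concern only features other than $f$, so they take no position on how $f$ should share credit with its own copies. No axiom bounds the score from below by a marginal contribution. Nevertheless, the largest marginal contribution is the only new quantity that the axioms allow beyond $B$ and $A$.

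\begin{theorem}\label{thm:main}
A score $I$ is admissible if and only if
\[
I_\nu(f)=\varphi\bigl(B_\nu(f),A_\nu(f),M_\nu(f)\bigr)
\]
for a continuous, nondecreasing, quasiconvex function $\varphi:D\to\R$. The function $\varphi$ does not depend on $F$, and it is determined by the values of $I$ on problems with three features.

A score is admissible and has the scaling property if and only if
\[
I_\nu(f)=\max_{(\alpha,\beta,\gamma)\in W}\bigl(\alpha B_\nu(f)+\beta A_\nu(f)+\gamma M_\nu(f)\bigr)
\]
for a nonempty compact set $W\subseteq\R_+^3$.
\end{theorem}

Call a score \emph{normalized} if $I_\nu(f)=1$ in the two-feature problem where $\nu(S)=1$ if $f\in S$ and $\nu(S)=0$ otherwise. The next theorem shows that one more example is enough to single out MCI.

\begin{theorem}\label{thm:unique}
Fix an evaluation function $\nu_0$ and one of its features $f_0$. Let $m=M_{\nu_0}(f_0)$ and $c=\max\{B_{\nu_0}(f_0),A_{\nu_0}(f_0)\}$. The following are equivalent:
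\begin{enumerate}
\item $m>c$.
\item MCI is the only normalized admissible score with the scaling property for which $I_{\nu_0}(f_0)\ge m$.
\end{enumerate}
Moreover, if $m>c$, then every normalized admissible score with the scaling property satisfies
\begin{equation}\label{eq:sandwich}
\frac{I_{\nu_0}(f_0)-c}{m-c}\,M_\nu(f)\ \le\ I_\nu(f)\ \le\ M_\nu(f)\qquad\text{for all $F$, $\nu$ and $f$.}
\end{equation}
\end{theorem}

The inequality $I_{\nu_0}(f_0)\ge m$ follows from one application of elimination and one of marginal contribution. The theorem of~\cite{catav} imposes these axioms on all problems and adds minimalism. For admissible scores with the scaling property, one application of each suffices, and minimalism is replaced by a choice of unit.

For example, let $\nu_0$ be the \emph{majority problem}, in which there are three features and a set has value $1$ if it contains at least two of them and value $0$ otherwise. Here $c=0$ and $m=1$. Giving importance $1$ to a feature in this problem commits us to MCI on all problems, of every size.

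\subsection{Properties of Admissible Scores}

Theorem~\ref{thm:main} turns further requirements on a score into conditions on a function of three variables.

\begin{theorem}\label{thm:props}
Let $I=\varphi(B,A,M)$ be admissible.
\begin{itemize}
\item \textbf{Marginal contribution}: This axiom holds if and only if $\varphi(0,a,a)\ge a$ for all $a\ge0$.
\item \textbf{Elimination}: This axiom holds if and only if $\varphi(b,a,m)$ does not depend on $a$.
\item \textbf{Self-duplication}: The copies of a duplicated feature always inherit its score if and only if $\varphi(b,a,m)$ does not depend on $a$.
\item \textbf{Self-splitting}: The shares of a split feature always inherit its score if and only if $\varphi(b,a,m)$ does not depend on $b$.
\item \textbf{Averaging}: The identity $I_{t\nu+(1-t)\omega}=tI_\nu+(1-t)I_\omega$ holds for all $\nu,\omega$ and $t\in[0,1]$ if and only if $I=c_0+\alpha B+\beta A$ with $c_0\in\R$ and $\alpha,\beta\ge0$.
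\end{itemize}
\end{theorem}

Thus, for admissible scores, the elimination axiom says exactly that a feature is not penalized for its own copies. If both invariances extend to the scored feature, then the score is a nondecreasing function of MCI alone. The averaging identity is a consequence of the local-global consistency of Harel et al.~\cite{harel}. Their incompatibility result therefore extends from MCI to every admissible score that is not a function of $B$ and $A$.

\subsection{Computation and Approximation}

Each value of $\nu$ typically costs the training of a model, so one would like a robust score that is more informative than $B$ and $A$ and much cheaper than MCI. In the worst case there is none.

\begin{theorem}\label{thm:query}
Let $I$ be admissible. One of the following holds.
\begin{enumerate}
\item $I_\nu(f)$ is determined by $\nu(\{f\})$, $\nu(F\setminus\{f\})$ and $\nu(F)$.
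\item There is $\kappa>0$ with the following property for every $n\ge3$. If a randomized algorithm accesses $\nu$ by querying its values, and on every problem with $n$ features returns $I_\nu(f)$ with error less than $\kappa$ with probability at least $2/3$, then it makes at least $(2^{n-1}-2)/3$ queries in the worst case.
\end{enumerate}
\end{theorem}

Asking only for approximate invariance does not produce substantially different scores.

\begin{theorem}\label{thm:stable}
Let $I$ satisfy Axioms~1--3. Suppose that every finite sequence of duplications and splittings of features other than $f$ changes the score of $f$ by at most $\delta$ in total. Then there is an admissible score $J$ with $|I_\nu(f)-J_\nu(f)|\le2\delta$ for all $F$, $\nu$ and $f$.
\end{theorem}

Estimated evaluation functions, and those used for local explanations, need not be monotone. Appendix~\ref{app:signed} extends the classification to them.

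\section{Examples}

The following five scores show that no axiom can be removed from Theorem~\ref{thm:main}. Each satisfies four of the axioms and is not a function of $(B,A,M)$. Put $N=F\setminus\{f\}$ and $d(S)=\Delta(f,S,\nu)$ for $S\subseteq N$. Every nonnegative function $d$ arises in this way, by formula~\eqref{eq:realize} below. When $N=\{1,2\}$ we list $d$ as $(d(\emptyset),d(\{1\}),d(\{2\}),d(N))$.

\paragraph{Without contribution monotonicity.} The score $2\max d-\min d$ is convex and continuous. It is invariant, because duplicating or splitting another feature preserves the set of values of $d$. It separates $(1,1,1,1)$ from $(1,0,1,1)$, although both have the triple $(1,1,1)$.

\paragraph{Without pooling.} For each ordering of $N$, take the maximum of $d$ over its initial segments, including $\emptyset$ and $N$. Let the score be the least of these maxima. It is monotone and continuous. After a duplication or a splitting of $g$, an ordering of the new features induces an ordering of $N$ with the same maximum, in which $g$ takes the place of its first copy or its last share. Every ordering of $N$ is induced, so the score is invariant. Its value is $1$ on $(0,1,1,0)$ and $0$ on $(0,1,0,0)$, although both have the triple $(0,0,1)$. This score is normalized, has the scaling property and agrees with MCI on the majority problem. Hence pooling is also needed in Theorem~\ref{thm:unique}.

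\paragraph{Without continuity.} Let the score be $1$ if $\max d>1$ or $d\equiv1$, and $0$ otherwise. It is monotone and depends only on the set of values of $d$. It satisfies pooling because its zero set is convex. It separates $(1,1,1,1)$ from $(1,0,1,1)$.

\paragraph{Without splitting, or without duplication.} The scores $\max_{|S|\le1}d(S)$ and $\max_{|N\setminus S|\le1}d(S)$ satisfy Axioms~1--3. The first is invariant under duplication and the second under splitting. For $|N|=3$, each separates the indicator function of a one-element set from that of a two-element set, although both have the triple $(0,0,1)$.

\section{Conclusion}

Under three mild conditions, a score that is insensitive to redundancy and synergy in the recording of other features can use only the bivariate score, the ablation score and MCI. This explains the maximum in MCI without building it into the axioms, and it reduces the choice of MCI to a judgment about one three-feature problem. Our results concern scores computed from an evaluation function. Scores that use the joint distribution in other ways, such as that of~\cite{umfi}, are outside their scope.

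\appendix
\renewcommand\thesubsection{\thesection.\Roman{subsection}}

\section{Proofs}\label{app:proofs}

\subsection{Profiles and Refinements}

The \emph{profile} of $f$ is the function $d(S)=\Delta(f,S,\nu)$ on the subsets of $N=F\setminus\{f\}$. We identify subsets with vectors in $\{0,1\}^N$, write $\zero$ and $\one$ for the constant vectors, and put
\[
\tau(d)=\bigl(d(\zero),d(\one),\max d\bigr)=\bigl(B_\nu(f),A_\nu(f),M_\nu(f)\bigr).
\]
Every $d:\{0,1\}^N\to\R_+$ is a profile. Indeed, for $K\ge\max d$ and $S\subseteq N$, let
\begin{equation}\label{eq:realize}
\nu_{d,K}(S)=K|S|,\qquad \nu_{d,K}(S\cup\{f\})=K|S|+d(S).
\end{equation}
Adding a new feature other than $f$ changes this function by at least $K-\max d\ge0$. So it is an evaluation function, and the profile of $f$ is $d$.

\begin{lemma}\label{lem:profile}
A score satisfies Axioms~1--3 if and only if $I_\nu(f)=\Phi(d)$, where $d$ is the profile of $f$ and $\Phi$ is nondecreasing, quasiconvex and continuous on the profiles over each fixed $N$.
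\end{lemma}

\begin{proof}
The profile is linear in $\nu$, so such a $\Phi$ gives Axioms~1--3. Conversely, Axiom~1 shows that equal profiles have equal scores and that the resulting $\Phi$ is nondecreasing. For fixed $K$ the map $d\mapsto\nu_{d,K}$ is affine. Using one $K$ for two given profiles, or for a convergent sequence of profiles, we obtain quasiconvexity from Axiom~2 and continuity from Axiom~3.
\end{proof}

A \emph{refinement} is a map $\rho:\{0,1\}^V\to\{0,1\}^N$ of the following form. The finite set $V$ is partitioned into nonempty blocks $V_g$, $g\in N$, and the coordinate $\rho_g$ is a formula in $\vee$ and $\wedge$ whose variables are those of $V_g$, each occurring exactly once. A composition of refinements is a refinement. Every refinement is onto and sends $\zero$ to $\zero$ and $\one$ to $\one$, as one sees from inputs that are constant on each block. Hence
\begin{equation}\label{eq:tau}
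\tau(d\circ\rho)=\tau(d).
\end{equation}
Duplicating $g\ne f$ substitutes $x_{g_1}\vee x_{g_2}$ for the variable $x_g$ of the profile. Splitting $g$ substitutes $x_{g_1}\wedge x_{g_2}$. Building each formula from its root, we see that the profiles reachable from $d$ by finitely many such operations are exactly the functions $d\circ\rho$, up to the names of the features.

\subsection{Comparing Two Profiles}

Suppose that $\tau(d)\le\tau(e)$. We will show that some refinement of $d$ lies below an average of refinements of $e$, up to an arbitrarily small error. The idea is to steer the argument of $e$ to a maximizer whenever the argument of $d$ is not constant. The obstacle is that the coordinates of a refinement read disjoint sets of variables, and yet they must act in concert on every input. The next lemma achieves this at random. Random monotone formulas are classical~\cite{valiant}, and sampling at a random dyadic scale is familiar from~\cite{vv}.

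\begin{lemma}\label{lem:batches}
Let $p\ge1$ be an integer and $\eta>0$. For every sufficiently large $L$ there are random, pairwise disjoint, nonempty sets $R_1,\dots,R_p\subseteq[L]$, whose union $R$ is never all of $[L]$, such that:
\begin{enumerate}
\item[(i)] $\Pr[i\in R]\le\eta$ for every $i\in[L]$.
\item[(ii)] For every $u\in\{0,1\}^L$, the $p$ bits $\bigvee_{i\in R_t}u_i$ are all equal with probability at least $1-\eta$. The same is true of the $p$ bits $\bigwedge_{i\in R_t}u_i$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix an integer $H\ge4p/\eta$. Take $L>p2^H$ so large that $(p2^H)^2/L\le\eta/2$. Choose $h$ uniformly from $\{0,\dots,H-1\}$. Then draw $p2^h$ independent uniform elements of $[L]$, arranged in $p$ batches of $2^h$ draws.

Fix $u$, let $\theta$ be its fraction of zeros, and put $y_h=\theta^{2^h}$. Given $h$, the disjunctions of $u$ over the batches are independent, and each is $0$ with probability $y_h$. Since $y_{h+1}=y_h^2$, two given batches disagree with probability
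\[
\frac1H\sum_{h=0}^{H-1}2y_h(1-y_h)=\frac2H\sum_{h=0}^{H-1}(y_h-y_{h+1})\le\frac2H .
\]
So the probability that some batch disagrees with the first is at most $2p/H\le\eta/2$. By the choice of $L$, a given $i$ is drawn with probability at most $\eta/2$, and the probability that some element is drawn twice is at most $\eta/2$.

If no element is drawn twice, let $R_t$ be batch $t$. Otherwise let $R_t=\{t\}$ for all $t$. This gives (i) and the first statement of (ii). The second statement is the first applied to $\one-u$.
\end{proof}

\begin{lemma}\label{lem:steer}
Let $n\ge1$, let $s\in\{0,1\}^k\setminus\{\zero,\one\}$, and let $\epsilon>0$. There are a finite set $V$, a refinement $\rho:\{0,1\}^V\to\{0,1\}^n$ and a random refinement $\pi:\{0,1\}^V\to\{0,1\}^k$ with the following property. For every $z\in\{0,1\}^V$, with probability at least $1-\epsilon$,
\begin{equation}\label{eq:cases}
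\pi(z)=s,\qquad\text{or}\qquad(\rho(z),\pi(z))=(\zero,\zero),\qquad\text{or}\qquad(\rho(z),\pi(z))=(\one,\one).
\end{equation}
\end{lemma}

\begin{proof}
After permuting coordinates, $s$ consists of $p\ge1$ ones followed by $q\ge1$ zeros. Put $\eta=\epsilon/4$. For a common large $L$, take two independent families $R_1,\dots,R_p$ and $C_1,\dots,C_q$ from Lemma~\ref{lem:batches}. Let $R$ be the union of the first family and $C_0$ the complement of the union of the second. Both $[L]\setminus R$ and $C_0$ are nonempty.

Let $V=[n]\times[L]\times[L]$. We view $z$ as $n$ matrices with row index $i$ and column index $l$. Define
\[
\rho_j(z)=\bigwedge_{i\in[L]}\ \bigvee_{l\in[L]}z_{jil}\qquad(j\in[n]).
\]
This is a refinement, and it is not random. Next define
\[
u_i=\bigvee_{j\in[n]}\ \bigvee_{l\in[L]}z_{jil},\qquad\qquad v_l=\bigwedge_{j\in[n]}\ \bigwedge_{i\notin R}z_{jil},
\]
\[
P_t=\bigvee_{i\in R_t}u_i\quad(1\le t\le p),\qquad\qquad Q_t=\bigwedge_{l\in C_t}v_l\quad(0\le t\le q),
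\]
and let
\[
\pi(z)=(P_1,\dots,P_p,\ Q_0\vee Q_1,\ Q_2,\dots,Q_q).
\]
The formula $P_t$ reads each variable of $[n]\times R_t\times[L]$ once, and $Q_t$ reads each variable of $[n]\times([L]\setminus R)\times C_t$ once. These sets are nonempty and partition $V$, so $\pi$ is a refinement for every outcome.

Fix $z$. Each of the following four statements fails with probability at most $\eta$.
\begin{enumerate}
\item $P_1=\dots=P_p$. This is Lemma~\ref{lem:batches}(ii) for the fixed vector $u$.
\item $Q_1=\dots=Q_q$. Condition on $R$. Then $v$ is fixed and the distribution of the sets $C_t$ is unchanged, so Lemma~\ref{lem:batches}(ii) applies.
\item $Q_0\le Q_1$. Condition on $R$ again. If $v=\one$, then $Q_1=1$. Otherwise fix $l$ with $v_l=0$. By Lemma~\ref{lem:batches}(i), $l\in C_0$ with probability at least $1-\eta$, and then $Q_0=0$.
\item If $\rho(z)\ne\one$, then $Q_1=0$. Indeed, if $\rho(z)\ne\one$, we can fix $j$ and $i$ with $z_{jil}=0$ for all $l$. With probability at least $1-\eta$ we have $i\notin R$, and then $v=\zero$.
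\end{enumerate}
Also, if $\rho(z)\ne\zero$, then some matrix has a one in every row. In that case $u=\one$ and $P_1=1$ for every outcome.

With probability at least $1-\epsilon$ all four statements hold. Then $\pi(z)$ consists of $p$ copies of $P_1$ followed by $q$ copies of $Q_1$. If $\rho(z)$ is not constant, then $P_1=1$ and $Q_1=0$, so $\pi(z)=s$. If $\rho(z)=\zero$, then $Q_1=0$, so $\pi(z)\in\{\zero,s\}$. If $\rho(z)=\one$, then $P_1=1$, so $\pi(z)\in\{s,\one\}$. In each case \eqref{eq:cases} holds.
\end{proof}

\begin{lemma}\label{lem:compare}
Let $\Phi$ be as in Lemma~\ref{lem:profile}, and let $\delta\ge0$. Suppose that $|\Phi(d\circ\rho)-\Phi(d)|\le\delta$ for all profiles $d$ and refinements $\rho$. Then, for any two profiles $d,e$, possibly over sets of different sizes,
\[
\tau(d)\le\tau(e)\quad\Longrightarrow\quad\Phi(d)\le\Phi(e)+2\delta .
\]
\end{lemma}

\begin{proof}
First we arrange for a maximizer that is not constant. Take a maximizer of $e$ and any coordinate $g$. If the maximizer has a one at $g$, duplicate $g$. Otherwise split $g$. In both cases give the two new coordinates the values $1$ and $0$. We obtain a refined profile $e'$ and a vector $s\notin\{\zero,\one\}$ with
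\[
e'(s)\ge\max d,\qquad e'(\zero)\ge d(\zero),\qquad e'(\one)\ge d(\one).
\]
Fix $\epsilon\in(0,1)$ and apply Lemma~\ref{lem:steer}, with $n$ the number of variables of $d$. In each case of~\eqref{eq:cases} we have $e'(\pi(z))\ge d(\rho(z))$. Let $\mu=\min\{\min d,\min e\}$, and let $d_\epsilon=(1-\epsilon)d+\epsilon\mu$, which is a profile. Since $d\ge\mu$ and $e'\ge\mu$,
\[
d_\epsilon(\rho(z))\le\E\bigl[e'(\pi(z))\bigr]\qquad\text{for every }z\in\{0,1\}^V.
\]
The right side is a finite convex combination of the profiles $e'\circ\pi$, all over the same set $V$. Each of them is $e$ composed with a refinement. Using the hypothesis, monotonicity, quasiconvexity and the hypothesis again, we get
\[
\Phi(d_\epsilon)-\delta\ \le\ \Phi(d_\epsilon\circ\rho)\ \le\ \Phi\bigl(\E[e'\circ\pi]\bigr)\ \le\ \max_\pi\Phi(e'\circ\pi)\ \le\ \Phi(e)+\delta .
\]
Now let $\epsilon\to0$. Although $V$ depends on $\epsilon$, the profiles $d_\epsilon$ have a fixed domain and converge to $d$. Continuity gives the claim.
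\end{proof}

\subsection{Classification of the Admissible Scores}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\varphi$ be continuous, nondecreasing and quasiconvex, and put $\Phi=\varphi\circ\tau$. Then $\Phi$ is continuous and nondecreasing. It is quasiconvex because $\tau(td+(1-t)e)\le t\tau(d)+(1-t)\tau(e)$ and both sides lie in $D$. Lemma~\ref{lem:profile} and~\eqref{eq:tau} show that the score is admissible.

Conversely, let $I$ be admissible, with $\Phi$ as in Lemma~\ref{lem:profile}. For $x=(b,a,m)\in D$, let $d_x$ be the profile over $\{1,2\}$ with
\[
d_x(\emptyset)=b,\qquad d_x(\{1\})=d_x(\{2\})=m,\qquad d_x(\{1,2\})=a .
\]
Then $\tau(d_x)=x$. Define
\begin{equation}\label{eq:phi}
\varphi(x)=\Phi(d_x).
\end{equation}
The map $x\mapsto d_x$ is linear and preserves order, so $\varphi$ is continuous, nondecreasing and quasiconvex. By Axioms~4 and~5, Lemma~\ref{lem:compare} applies with $\delta=0$. Applying it to $d$ and $d_{\tau(d)}$ in both directions gives $\Phi(d)=\varphi(\tau(d))$ for every profile $d$. Any representing function must satisfy~\eqref{eq:phi}, which involves only three features. This proves the first part.

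Suppose that $I$ also has the scaling property. Then $\varphi$ is positively homogeneous, so $\varphi(0)=0$, and $\varphi\ge0$ by monotonicity. Let $x,y\in D$, $r>\varphi(x)$ and $r'>\varphi(y)$. The point $(x+y)/(r+r')$ is a convex combination of $x/r$ and $y/r'$, so quasiconvexity gives $\varphi(x+y)\le r+r'$. Hence $\varphi$ is sub-additive. Let
\[
T(b,a,m)=\bigl(\max\{0,b\},\ \max\{0,a\},\ \max\{0,b,a,m\}\bigr).
\]
This map sends $\R^3$ into $D$, is the identity on $D$, and has sublinear coordinates. As $\varphi$ is nondecreasing, $\varphi\circ T$ is a finite sublinear function on $\R^3$. Every such function has the form $x\mapsto\max_{w\in W}\langle w,x\rangle$ for a nonempty compact convex set $W$~\cite[\S13]{rock}. Since $\varphi\circ T$ vanishes at the negatives of the three standard basis vectors, $W\subseteq\R_+^3$.

Conversely, for nonempty compact $W\subseteq\R_+^3$ this maximum is continuous, nondecreasing, convex and positively homogeneous. So it defines an admissible score with the scaling property.
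\end{proof}

\subsection{Uniqueness of MCI}

\begin{proof}[Proof of Theorem~\ref{thm:unique}]
MCI meets all the conditions in item~2, by Theorem~\ref{thm:main} with $W=\{(0,0,1)\}$.

Suppose that $m>c$. Let $I$ be a normalized admissible score with the scaling property, and take $W$ from Theorem~\ref{thm:main}. The problem that defines normalization has the triple $(1,1,1)$, so $\alpha+\beta+\gamma\le1$ throughout $W$. Since $B\le M$ and $A\le M$, it follows that $I\le M$. Now let $(\alpha,\beta,\gamma)\in W$ attain the maximum for $(\nu_0,f_0)$. Then
\[
I_{\nu_0}(f_0)\le(\alpha+\beta)c+\gamma m\le c+\gamma(m-c).
\]
So $\gamma\ge(I_{\nu_0}(f_0)-c)/(m-c)$. The same point of $W$ gives $I\ge\gamma M$ on every problem, which proves~\eqref{eq:sandwich}. If $I_{\nu_0}(f_0)\ge m$, then~\eqref{eq:sandwich} forces $I=M$.

If $m=c$, the score $\max\{B,A\}$ also meets all the conditions in item~2. It differs from MCI on the majority problem.
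\end{proof}

\subsection{Properties of Admissible Scores}

\begin{proof}[Proof of Theorem~\ref{thm:props}]
We use throughout that every $x\in D$ is the triple of a profile, namely $d_x$.

\textbf{Marginal contribution}: The axiom says that $\varphi(b,a,m)\ge a$ on $D$. The least point of $D$ with second coordinate $a$ is $(0,a,a)$.

\textbf{Elimination}: Eliminating features preserves $B$ and cannot increase $M$. So the axiom holds if $\varphi(b,a,m)=\varphi(b,0,m)$ on $D$. Conversely, eliminating feature $2$ from the profile $d_{(b,0,m)}$ leaves a profile with triple $(b,m,m)$. The axiom then gives $\varphi(b,m,m)\le\varphi(b,0,m)$, and monotonicity shows that $\varphi$ does not depend on $a$.

\textbf{Self-duplication}: If $f$ is duplicated into $f_1,f_2$, the profile of $f_1$ is $d(S)$ when $f_2\notin S$ and $0$ otherwise. The triple changes from $(b,a,m)$ to $(b,0,m)$.

\textbf{Self-splitting}: If $f$ is split into $f_1,f_2$, the profile of $f_1$ is $d(S\setminus\{f_2\})$ when $f_2\in S$ and $0$ otherwise. The triple changes from $(b,a,m)$ to $(0,a,m)$.

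\textbf{Averaging}: If the identity holds, then $\Phi$ is affine, by~\eqref{eq:realize} with a common $K$. By~\eqref{eq:phi}, $\varphi(b,a,m)=c_0+\alpha b+\beta a+\gamma m$, and monotonicity gives $\alpha,\beta\ge0$. The profiles $(0,1,0,0)$ and $(0,0,1,0)$ both have the triple $(0,0,1)$, while their average has the triple $(0,0,1/2)$. Hence $\gamma=0$. The converse holds because $B$ and $A$ are linear in $\nu$.
\end{proof}

\section{Computation and Approximation}\label{app:comp}

\begin{proof}[Proof of Theorem~\ref{thm:query}]
If $\varphi(b,a,m)=\varphi(b,a,\max\{a,b\})$ throughout $D$, the first alternative holds. Otherwise choose $(b,a,m)\in D$ such that, with $c=\max\{a,b\}$,
\[
2\kappa:=\varphi(b,a,m)-\varphi(b,a,c)>0 .
\]
Let $|N|=n-1$. Let $d$ equal $b$ at $\emptyset$, $a$ at $N$, and $c$ on the remaining $2^{n-1}-2$ subsets. For each of these remaining subsets $S$, let $d^S$ be $d$ with its value at $S$ raised to $m$. The evaluation functions $\nu=\nu_{d,m}$ and $\nu^S=\nu_{d^S,m}$ of~\eqref{eq:realize} differ only at $S\cup\{f\}$, and $I_{\nu^S}(f)=I_\nu(f)+2\kappa$.

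If an algorithm makes at most $q$ queries, then for some $S$ its run on $\nu$ queries $S\cup\{f\}$ with probability at most $q/(2^{n-1}-2)$. With the same random bits, its runs on $\nu$ and $\nu^S$ coincide unless this query is made. Its output must be below $I_\nu(f)+\kappa$ with probability at least $2/3$ on $\nu$ and at most $1/3$ on $\nu^S$. Hence $q/(2^{n-1}-2)\ge1/3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stable}]
Define $\varphi$ by~\eqref{eq:phi}. Its continuity, monotonicity and quasiconvexity use only Axioms~1--3. So $J=\varphi(B,A,M)$ is admissible by Theorem~\ref{thm:main}. Lemma~\ref{lem:compare}, applied to $d$ and $d_{\tau(d)}$ in both directions, gives $|\Phi(d)-\varphi(\tau(d))|\le2\delta$.
\end{proof}

\section{Evaluation Functions That Are Not Monotone}\label{app:signed}

\begin{theorem}
Suppose that scores are defined, and the axioms are imposed, on all functions $\nu:2^F\to\R$ with $\nu(\emptyset)=0$. Then the first part of Theorem~\ref{thm:main}, and Theorem~\ref{thm:stable}, hold with $D$ replaced by $\{(b,a,m)\in\R^3: b\le m,\ a\le m\}$.
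\end{theorem}

\begin{proof}
Every real function on $\{0,1\}^N$ is now a profile, by~\eqref{eq:realize} with $K=0$, and Lemma~\ref{lem:profile} follows as before. Lemmas~\ref{lem:batches} and~\ref{lem:steer} do not involve profiles. The proofs of Lemma~\ref{lem:compare}, of the first part of Theorem~\ref{thm:main} and of Theorem~\ref{thm:stable} make no use of the signs of the profiles, so they apply unchanged.
\end{proof}

\end{document}
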